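\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\title{The Empirical Content of Bayesianism at Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper determines which belief processes on a Polish state space can come from Bayes' rule, over a finite or infinite horizon. Agents share a subjective model that may be wrong, but the true law of the entire signal sequence must be absolutely continuous with respect to it. If the likelihood ratio has to be bounded, a backward recursion gives the smallest possible bound. With a single update this is the condition of Molavi (2021). If no bound is imposed, beliefs can be rationalized exactly when, almost surely, the returns on one-period bets against the agents are conditionally tight and an explicit series of one-period terms converges. The paper also treats an analyst who sees only the distribution of beliefs at each date, in discrete or continuous time. The least relative entropy of the truth with respect to a rationalizing model then equals the length of the observed curve of distributions, measured in an explicit directed distance.
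\end{abstract}

\section{Introduction}

Economists use Bayes' rule to describe learning, and learning takes many periods. If agents know how their signals are generated, the rule has a strong implication: beliefs form a martingale. If agents may be wrong about their signals, much less follows. \citet{Molavi21} makes this precise for one update. A prior and a distribution of posteriors can be rationalized, by a model that understates the probability of signals by at most a bounded factor, exactly when the average posterior is at most a multiple of the prior. A prior with full support on finitely many states therefore rules out nothing.

This paper solves the problem for any number of updates, including infinitely many, on any Polish state space. The true law of the whole signal sequence is required to be absolutely continuous with respect to the agents' model. The main result, Theorem~\ref{thm:main}, has three parts. The first computes the smallest bound on the likelihood ratio that any rationalizing model can achieve. The second drops the bound and gives a necessary and sufficient condition in terms of two numbers per period. Both are computed from the current belief and the conditional distribution of the next one. The third finds the largest subpopulation that can be rationalized and a model that rationalizes it.

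Over an infinite horizon these conditions restrict behavior even with two states. When there are finitely many states and beliefs stay away from the boundary of the simplex, Bayesianism is equivalent to absolute summability of the predictable changes in beliefs. In the two-state model of \citet{Grether}, with i.i.d.\ signals from a finite set, underreaction to signals can be rationalized and overreaction cannot. This is so although both kinds of agents learn the truth, and both can be rationalized at every finite horizon.

Two further theorems change the analyst's data. Theorem~\ref{thm:cross} supposes that he sees the distribution of beliefs at each date but cannot follow individuals. It gives an exact formula for the least misspecification, measured by relative entropy, that explains the data. The case in which this quantity is zero is the classical criterion for the existence of a martingale with given marginals, associated with \citet{Strassen} and \citet{Kellerer}. Theorem~\ref{thm:cont} extends the analysis of individual belief paths to continuous time.

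The closest work is \citet{Molavi21} and its revision, \citet{Molavi25}. The revision gives a necessary and sufficient condition based on partitions, again comparing a prior with a distribution of posteriors. I take from these papers the question, the device of a signal that agents expect but never see, and the idea of splitting the population in Theorem~\ref{thm:cross}(b). I claim no novelty for Theorem~\ref{thm:main} in the case of a single update. \citet{SY} study rationalization in finite environments, and \citet{BH} ask when an updating rule and a forecast can be represented by a misspecified model. The correctly specified benchmark is due to \citet{AM} and \citet{KG}, and \citet{AR} use it to test streams of beliefs.

The methods come from probability and mathematical finance. The series in Theorem~\ref{thm:main} is modeled on the criteria of \citet{Kakutani} and \citet{KLS}. Those criteria compare two given measures, whereas here the second measure has to be found. The links between bounded betting profits, supermartingale deflators, and dominating measures are developed by \citet{Follmer}, \citet{KK}, \citet{Rokhlin}, and \citet{IP}. In particular, \citet{KK} give a predictable criterion for markets with finitely many assets. Here each event in the state space is an asset, and the dominating measure must have the observed beliefs as its posteriors. The one-period duality I use is of the kind established for general statistical hypotheses by \citet{LRR}, and the tightness condition goes back to \citet{Nikishin}. The proof of Theorem~\ref{thm:cross} combines concavification with duality for weak transport costs, as in \citet{GRST}. Logarithms of concave functions play a related role in portfolio theory \citep{PW}.

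\section{Setup}

This section describes the data and the standard that a rationalization has to meet.

\subsection{The Environment}

The state $x$ lies in a Polish space $X$ with at least two points. The set $\Delta(X)$ of Borel probability measures on $X$ carries the weak topology, and $\mu(f)$ stands for $\int f\,d\mu$.

The horizon is $T\in\{1,2,\dots\}\cup\{\infty\}$, and dates are integers $t$ with $0\le t\le T$. Agents share a prior $\mu_0$. At each date $t\geq1$, an agent receives a signal $s_t$ in an uncountable Polish space $S$. Signal sequences are distributed in the population according to $\PP\in\Delta(S^T)$, with arbitrary dependence over time. After the history $s^t=(s_1,\dots,s_t)$, the agent holds the belief $\mu_t=\varphi_t(s^t)$, where $\varphi_t:S^t\to\Delta(X)$ is Borel.

Let $\cF_t$ be the sigma-algebra generated by $s^t$. Fix a regular conditional distribution of $s_{t+1}$ given $s^t$ under $\PP$, and write $\PP_t$ and $\EE_t$ for the resulting conditional probability and expectation. Unless stated otherwise, ``almost surely'' refers to $\PP$.

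The analyst knows $\PP$, the prior, and the maps $\varphi_t$. An analyst who sees only belief paths can take $S=\Delta(X)$ and $s_t=\mu_t$. Section~\ref{sec:data} shows that he loses nothing by doing so.

\subsection{Consistency with Bayesianism}

A \emph{subjective model} is a distribution $\QQ\in\Delta(X\times S^T)$. Its marginals on $X$ and $S^T$ are $\QQ_X$ and $\QQ_S$.

\begin{definition}\label{def:main}
A subjective model $\QQ$ \emph{generates} the beliefs if $\QQ_X=\mu_0$ and, for each $t$, there is a regular conditional distribution $\nu_t$ of $x$ given $s^t$ under $\QQ$ such that $\nu_t=\mu_t$ $\PP$-almost surely. The beliefs are
\begin{itemize}
\item[(a)] \emph{$c$-consistent with Bayesianism}, for a constant $c<\infty$, if they are generated by some $\QQ$ with $\PP\le c\,\QQ_S$;
\item[(b)] \emph{consistent with Bayesianism} if they are generated by some $\QQ$ with $\PP\ll\QQ_S$.
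\end{itemize}
\end{definition}

Part (a) imposes the uniform absolute continuity of \citet{Molavi21} on the whole signal sequence and keeps track of the constant. Part (b) asks only that no event which agents regard as impossible happen to a positive fraction of them. It is the standard assumption in the theory of merging and rational learning \citep{BD,KL}.

\section{The Empirical Content of Repeated Updating}\label{sec:result}

\subsection{The Main Result}

A \emph{bet} is a Borel function $f:X\to(0,\infty)$ that is bounded and bounded away from zero. Buying it at an agent's valuation at date $t$, and selling it at her valuation one period later, yields the gross return
\[
R_{t+1}(f)=\frac{\mu_{t+1}(f)}{\mu_t(f)}.
\]
For $t<T$, with $f$ ranging over all bets, define
\[
\tau_t=\lim_{k\to\infty}\ \sup_f\ \PP_t\big(R_{t+1}(f)>k\big),
\qquad
\rho_t=\inf_f\ \EE_t\left[\frac{1}{R_{t+1}(f)}\right].
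\]
Both numbers lie in $[0,1]$. If beliefs form a martingale, then $\tau_t=0$ and $\rho_t=1$ by the inequalities of Markov and Jensen. If $X$ is finite, $\tau_t$ is the conditional probability that $\mu_{t+1}$ gives weight to a state that $\mu_t$ excludes.

Next, for each date $n$, set
\begin{equation}\label{eq:recursion}
C^n_n=1,\qquad C^n_t=\sup_f\ \EE_t\big[C^n_{t+1}R_{t+1}(f)\big]\quad(t<n),
\end{equation}
and let $C=\sup_n C_0^n\in[1,\infty]$. Thus $C^n_t$ is the least $k$ for which $\EE_t[C^n_{t+1}\mu_{t+1}]\le k\mu_t$ as measures, and it is infinite if there is no such $k$. The appendix verifies that all these quantities are measurable.

\begin{theorem}\label{thm:main}
Let the horizon $T$ be finite or infinite.
\begin{itemize}
\item[(a)] The beliefs are $c$-consistent with Bayesianism if and only if $C\le c$.
\item[(b)] The beliefs are consistent with Bayesianism if and only if, almost surely,
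\begin{equation}\label{eq:criterion}
\tau_t=0\ \text{ for all }t<T\qquad\text{and}\qquad\sum_{t<T}(1-\rho_t)<\infty.
\end{equation}
\item[(c)] There are an event $B\subseteq S^T$ and a subjective model $\QQ^*$ with the following property. Let $\PP'\ll\PP$ be a probability measure. With $\PP'$ in place of $\PP$, the beliefs are consistent with Bayesianism if and only if $\PP'(B)=1$, and in that case $\QQ^*$ meets the requirements of Definition~\ref{def:main}(b). If every $\tau_t$ vanishes almost surely, then $B$ is, up to a null set, the event that the series in \eqref{eq:criterion} converges.
\end{itemize}
\end{theorem}

When $T=1$, part (a) reads $\EE[\mu_1]\le c\mu_0$, which is Theorem~1 of \citet{Molavi21} for Polish spaces.\footnote{That paper asks only that $\nu_1$ and $\mu_1$ have the same distribution under $\PP$. This makes no difference, because the condition depends only on that distribution and part (a) can be applied to $\nu_1$.} In part (c), $\PP'$ describes a subpopulation, so $\PP(B)$ is the largest fraction of agents that can be rationalized.

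The proof works with densities. The \emph{density process} of a subjective model $\QQ$ is the sequence $(Z_t)$ in which $Z_t$ is the density of the $\PP$-absolutely continuous part of $\QQ_S$, both measures being restricted to $\cF_t$. Let $Z_T$ be the corresponding density on the full sigma-algebra. If $T=\infty$, then $Z_t\to Z_T$ almost surely.\footnote{Apply martingale convergence to the densities of $\PP$ and $\QQ_S$ with respect to $(\PP+\QQ_S)/2$, and take their ratio.} The Lebesgue decomposition gives $\QQ_S\ge Z_T\PP$ and, for every probability measure $\PP'\ll\PP$,
\begin{equation}\label{eq:ac}
\PP'\ll\QQ_S\quad\Longleftrightarrow\quad\PP'(Z_T>0)=1.
\end{equation}

A \emph{deflator} is an adapted process $Z$ with values in $[0,\infty)$ such that $Z_0=1$ and, almost surely,
\begin{equation}\label{eq:deflator}
\EE_t\big[Z_{t+1}R_{t+1}(f)\big]\le Z_t\qquad\text{for all $t<T$ and all bets $f$.}
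\end{equation}
Equivalently, $\EE_t[Z_{t+1}\mu_{t+1}]\le Z_t\mu_t$ as measures. The next two lemmas are proved in the appendix. The first matches deflators with subjective models. The second describes the best bet in a single period.

\begin{lemma}\label{lem:deflator}
\emph{(i)} Let $\QQ$ be any subjective model, with conditional distributions $\nu_t$ and density process $Z$. Then $\EE_t[Z_{t+1}\nu_{t+1}]\le Z_t\nu_t$ almost surely. In particular, $Z$ is a supermartingale, and it is a deflator if $\QQ$ generates the beliefs.

\emph{(ii)} Every deflator is the density process of a subjective model that generates the beliefs.
\end{lemma}

\begin{lemma}\label{lem:bet}
For each $t<T$, there is an $\cF_{t+1}$-measurable $Y_{t+1}$ with values in $[0,\infty)$ such that, after every history $s^t$,
\begin{itemize}
\item[(i)] $\EE_t[Y_{t+1}]=\rho_t$, and $1/R_{t+1}(f_n)\to Y_{t+1}$ $\PP_t$-almost surely for some sequence of bets $f_n$;
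\item[(ii)] $\EE_t[Y_{t+1}^2R_{t+1}(f)]\le\rho_t$ for every bet $f$;
\item[(iii)] $\EE_t[(\sqrt{Y_{t+1}}-1)^2]\le1-\rho_t$;
\item[(iv)] $\PP_t(Y_{t+1}=0)=\tau_t$.
\end{itemize}
\end{lemma}

With the conventions $1/0=\infty$ and $0\cdot\infty=0$, define
\begin{equation}\label{eq:VB}
V_t=\prod_{r=1}^t\frac1{Y_r},\qquad
B=\{Y_{t+1}>0\text{ for all }t<T\}\cap\Big\{\sum_{t<T}(1-\rho_t)<\infty\Big\}.
\end{equation}
One can read $V_t$ as the wealth from repeatedly placing the best bet. By Lemma~\ref{lem:bet}(iv), $\PP(Y_{t+1}=0)=\EE[\tau_t]$. This proves the last sentence of part (c). It also shows that \eqref{eq:criterion} holds almost surely exactly when $\PP(B)=1$, so part (b) is the case $\PP'=\PP$ of part (c). It remains to prove (a) and the rest of (c).

\medskip
\noindent\emph{Proof of the ``if'' directions.} For part (a), suppose $C\le c$. Constant bets show that $C^n_t\ge1$. Hence $C^{n+1}_n\ge C^n_n$, and backward induction shows that $C^n_t$ is nondecreasing in $n$. Let $C_t=\sup_{n\ge t}C^n_t$. Monotone convergence in \eqref{eq:recursion} gives
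\[
\EE_t[C_{t+1}R_{t+1}(f)]\le C_t
\]
for every bet $f$. Taking $f=1$ yields $\EE[C_t]\le C$, so $C_t$ is finite almost surely. Therefore $Z_t=C_t/C$ is a deflator, and $Z_t\ge1/c$. The model supplied by Lemma~\ref{lem:deflator}(ii) satisfies $\QQ_S\ge Z_T\PP\ge\PP/c$.

For part (c), Lemma~\ref{lem:bet}(ii) and $\rho_t\le1$ show that
\[
Z^*_t=\prod_{r=1}^tY_r^2=V_t^{-2}
\]
is a deflator. Let $\QQ^*$ be the corresponding model. It generates the beliefs under $\PP$, and so under every $\PP'\ll\PP$. By \eqref{eq:ac}, it suffices to show that $Z^*_T>0$ almost surely on $B$. This is immediate if $T$ is finite, so let $T=\infty$.

Put $\xi_{t+1}=\sqrt{Y_{t+1}}-1$ and $a_t=1-\rho_t$. Parts (iii) and (i) of Lemma~\ref{lem:bet} give
\[
\EE_t[\xi_{t+1}^2]\le a_t,\qquad 2\,\EE_t[\xi_{t+1}]=-a_t-\EE_t[\xi_{t+1}^2],
\]
so that $|\EE_t[\xi_{t+1}]|\le a_t$. Fix an integer $k$, and let $I_t$ be the indicator of $\{a_0+\dots+a_t\le k\}$. It is $\cF_t$-measurable, and $\sum_tI_ta_t\le k$. Hence
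\[
\EE\Big[\sum_tI_t\xi_{t+1}^2\Big]\le k,\qquad\sum_tI_t\big|\EE_t[\xi_{t+1}]\big|\le k,
\]
and the partial sums of $I_t(\xi_{t+1}-\EE_t[\xi_{t+1}])$ form an $L^2$-bounded martingale. It follows that $\sum_t\xi_t$ and $\sum_t\xi_t^2$ converge almost surely on $\{\sum_ta_t\le k\}$. As $k$ is arbitrary, they converge almost surely on $B$. On that event every $\xi_t$ exceeds $-1$, and $\log(1+u)=u+O(u^2)$ near zero. So $\log Z_t^*=4\sum_{r\le t}\log(1+\xi_r)$ has a finite limit, as required.\hfill$\square$

\medskip
\noindent\emph{Proof of the ``only if'' directions.} For part (a), let $\QQ$ generate the beliefs, with $\PP\le c\,\QQ_S$. Its density process is a deflator, and $cZ_n\ge1=C^n_n$ almost surely. If $cZ_{t+1}\ge C^n_{t+1}$ almost surely, then \eqref{eq:recursion} and \eqref{eq:deflator} give $cZ_t\ge C^n_t$ almost surely. Thus $c\ge C^n_0$ for every $n$.

Part (c) takes three steps. First, let $Z$ be any deflator. Insert the bets of Lemma~\ref{lem:bet}(i) in \eqref{eq:deflator}. Fatou's lemma gives $\EE_t[Z_{t+1}\cdot(1/Y_{t+1})]\le Z_t$, and therefore
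\begin{equation}\label{eq:wealth}
\EE_t[Z_{t+1}V_{t+1}]\le Z_tV_t,\qquad Z_0V_0=1.
\end{equation}
A nonnegative supermartingale has bounded paths almost surely. Consequently $\sup_tV_t<\infty$ almost surely on $\{\inf_tZ_t>0\}$.

Second, let $M_t=\prod_{r<t}Y_{r+1}/\rho_r$, where a factor is set to zero if $\rho_r=0$. By Lemma~\ref{lem:bet}(i), $M$ is a nonnegative supermartingale, and almost surely
\[
\frac1{V_t}=M_t\prod_{r<t}\rho_r\le M_t\exp\Big(-\sum_{r<t}(1-\rho_r)\Big).
\]
If $V$ and $M$ are both bounded along a path, then no $Y_t$ vanishes and the series converges. Combining the two steps, every deflator satisfies
\begin{equation}\label{eq:inclusion}
\{\inf\nolimits_tZ_t>0\}\subseteq B\quad\text{up to a $\PP$-null set.}
\end{equation}

Third, let $\PP'\ll\PP$, and suppose that $\QQ$ generates the beliefs under $\PP'$, with $\PP'\ll\QQ_S$. Let $Z$ be the density process of $\QQ$ relative to $\PP$, and let $D_t=d\PP'/d\PP$ on $\cF_t$. Then $\nu_t=\mu_t$ holds $\PP$-almost surely on $\{D_t>0\}$, and these events decrease in $t$ up to null sets. For $Z'_t=Z_t\one\{D_t>0\}$, Lemma~\ref{lem:deflator}(i) gives
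\[
\EE_t[Z'_{t+1}\mu_{t+1}]\le\one\{D_t>0\}\,\EE_t[Z_{t+1}\nu_{t+1}]\le Z'_t\mu_t.
\]
So $Z'$ is a deflator. With $\PP'$-probability one, every $D_t$ is positive and, by \eqref{eq:ac}, so is $Z_T$. A nonnegative supermartingale stays at zero once it gets there. Hence $\inf_tZ'_t>0$ with $\PP'$-probability one, and \eqref{eq:inclusion} yields $\PP'(B)=1$.\hfill$\square$

\medskip
The number $\rho_t$ has a statistical meaning. Let $w=Z_{t+1}/Z_t$ be the one-period likelihood ratio of a model that generates the beliefs, at a history where $Z_t>0$. The Cauchy--Schwarz inequality and \eqref{eq:deflator} give $(\EE_t\sqrt w)^2\le\rho_t$. When $\rho_t>0$, equality is attained by $w=Y_{t+1}^2/\rho_t$, which is feasible by Lemma~\ref{lem:bet}(ii). So $\sqrt{\rho_t}$ is the largest Hellinger affinity between the true distribution of the next signal and a Bayesian forecast of it.

\subsection{Special Cases}

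The first corollary shows what remains of the martingale property when there are finitely many states and beliefs stay interior. Let $b_t=\EE_t[\mu_{t+1}]-\mu_t$ be the predictable change in beliefs, and let $\|b_t\|=\max_x|b_t(x)|$.

\begin{corollary}\label{cor:drift}
Suppose $T=\infty$, $X$ is finite, and $\inf_t\min_x\mu_t(x)>0$ almost surely. The beliefs are consistent with Bayesianism if and only if $\sum_t\|b_t\|<\infty$ almost surely.
\end{corollary}

\begin{proof}
Let $\eta_t=\min_x\mu_t(x)$. Returns are at most $1/\eta_t$, so $\tau_t=0$. Their conditional means are at most $1+\|b_t\|/\eta_t$, so Jensen's inequality gives $1-\rho_t\le\|b_t\|/\eta_t$. Sufficiency follows from Theorem~\ref{thm:main}(b).

For necessity, fix $x$ and let $\delta_{t+1}=\mu_{t+1}(x)-\mu_t(x)$. The bets $1\pm\frac12(\one_{\{x\}}-\mu_t(x))$ return $1\pm\delta_{t+1}/2$. Since $1/(1+u)\le1-u+2u^2$ for $|u|\le1/2$,
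\[
|b_t(x)|\le2(1-\rho_t)+\EE_t[\delta_{t+1}^2].
\]
The first term is summable by the theorem. Under a rationalizing model, $\nu_t(x)$ is a bounded martingale and has square-summable increments. Absolute continuity then gives $\sum_t\delta_t^2<\infty$ almost surely. Let $\sigma_k$ be the first date at which the partial sum of this series exceeds $k$. Then $\EE\sum_{t<\sigma_k}\EE_t[\delta_{t+1}^2]\le k+1$, and almost surely $\sigma_k=\infty$ for some integer $k$. So the second term is summable too.
\end{proof}

For instance, suppose there are two states and every agent gives the first one probability $\frac12+\frac{(-1)^t}{t+4}$ at date $t$. These beliefs converge, have square-summable increments, and can be rationalized at every finite horizon. By Corollary~\ref{cor:drift}, they cannot be rationalized at the infinite horizon.

The second corollary concerns rules that multiply beliefs by fixed weights. Here beliefs typically approach the boundary.

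\begin{corollary}\label{cor:weights}
Suppose $T=\infty$, $X$ is finite, $\mu_0$ has full support, and signals are i.i.d.\ with finite support. Let $\mu_{t+1}(x)$ be proportional to $\mu_t(x)\ell_x(s_{t+1})$ for positive functions $\ell_x$. The beliefs are consistent with Bayesianism if and only if some state $x^*$ satisfies
\begin{equation}\label{eq:dominance}
\EE\big[\ell_x(s_1)/\ell_{x^*}(s_1)\big]\le1\qquad\text{for all }x\in X.
\end{equation}
In that case they are $c$-consistent for $c=1/\mu_0(x^*)$.
\end{corollary}

\begin{proof}
Assume \eqref{eq:dominance}, and let $Z_t=\mu_0(x^*)/\mu_t(x^*)\ge\mu_0(x^*)$. For each $x$, the process $Z_t\mu_t(x)=\mu_0(x)\prod_{r\le t}\ell_x(s_r)/\ell_{x^*}(s_r)$ is a supermartingale. So $Z$ is a deflator, and Lemma~\ref{lem:deflator}(ii) gives the required model.

Conversely, assume consistency. Posteriors converge under the rationalizing model, so beliefs converge almost surely. Choose a path of signals from the support along which $\mu_t\to\mu_\infty$, $\rho_t\to1$, and every signal in the support recurs infinitely often. Pick $x^*$ with $\mu_\infty(x^*)>0$. If $\mu_\infty(y)>0$, then $\mu_t(y)/\mu_t(x^*)$ has a positive finite limit, which forces $\ell_y=\ell_{x^*}$ on the support. Hence $\bar\ell_t=\sum_y\mu_t(y)\ell_y$ converges to $\ell_{x^*}$ there. For $\lambda\in(0,1)$, the bet $1-\lambda+\lambda\one_{\{x\}}/\mu_t(x)$ returns $1-\lambda+\lambda\ell_x/\bar\ell_t$. Since $\rho_t\to1$,
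\[
\EE\big[(1-\lambda+\lambda\ell_x/\ell_{x^*})^{-1}\big]\ge1.
\]
Differentiating at $\lambda=0$ gives \eqref{eq:dominance}.
\end{proof}

Moment inequalities such as \eqref{eq:dominance} are used by \citet{FII} to prove convergence of misspecified learning. Here the inequality is the exact test for rationalizability.

\begin{example}
Let $X=\{0,1\}$, with a prior of full support. Let $q_0\ne q_1$ be signal distributions with the same finite support, and let signals be i.i.d.\ from $q_1$. As in \citet{Grether}, agents use the weights $\ell_x=q_x^\beta$ for some $\beta>0$. They underreact if $\beta<1$ and overreact if $\beta>1$. For every $\beta$, beliefs converge to state $1$ by the law of large numbers. Returns are bounded, so $C$ is finite at every finite horizon.

The function $g(\beta)=\EE[(q_0/q_1)^\beta]$ is strictly convex on the real line, with $g(0)=g(1)=1$. Condition \eqref{eq:dominance} reads $g(\beta)\le1$ for $x^*=1$. For $x^*=0$ it reads $g(-\beta)\le1$, which never holds. At the infinite horizon, therefore, the beliefs are consistent with Bayesianism if and only if $\beta\le1$. An overreacting population cannot be rationalized by any model that dominates the truth, whatever serial dependence the model attributes to signals.
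\end{example}

\section{Discussion}

This section examines the assumptions behind Theorem~\ref{thm:main} and then considers other kinds of data.

\subsection{Assumptions}

The substantive assumption is that absolute continuity applies to the whole signal sequence. An agent who is certain of a false i.i.d.\ model violates it, even though no finite history need be impossible in her eyes. One could ask only that $\PP\ll\QQ_S$ hold on each $\cF_t$. The criterion is then that every $\tau_t$ vanish almost surely. Necessity is Theorem~\ref{thm:main}(b) at finite horizons, and sufficiency holds because every $Z_t^*$ is then positive. The series in \eqref{eq:criterion} is thus exactly the additional content of the global requirement.

The state space is assumed to be Polish, whereas \citet{Molavi21} allows any separable metric space. I use the stronger assumption for disintegration, extension, and compactness of measures. As in that paper, the analyst knows population distributions, and nothing is claimed about finite samples.

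\subsection{Alternative Data}\label{sec:data}

Now suppose that the analyst sees only beliefs. Let the set of dates be any $\TT\subseteq[0,\infty)$ containing zero, such as the nonnegative integers or an interval. Give $\Omega=\Delta(X)^\TT$ the product sigma-algebra, and write $\mu_t$ for the coordinates. No regularity of paths is imposed.

Let $\cQ$ be the set of laws $Q$ on $X\times\Omega$ under which the date-zero coordinate equals the prior and each $\mu_t$ is a conditional distribution of $x$ given $(\mu_r)_{r\le t}$. Write $Q_\Omega$ for the marginal on $\Omega$. A law $P$ of belief paths is \emph{consistent} if $P\ll Q_\Omega$ for some $Q\in\cQ$. It is \emph{$c$-consistent} if $P\le cQ_\Omega$ for some $Q\in\cQ$.

In these models the signal is the belief itself. Allowing other signals adds nothing. Indeed, suppose that $\QQ$ generates the beliefs from some signal process, and replace each signal path by the path $(\nu_t)$ of its posteriors. The image of $\QQ$ belongs to $\cQ$ by the tower property, and the image of $\PP$ is the law of belief paths. Taking images preserves absolute continuity and inequalities between measures, and it does not increase the relative entropy $\KL(\cdot\|\cdot)$.

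Consider first repeated cross sections. The analyst sees the distribution $F_t\in\Delta(\Delta(X))$ of beliefs at each date, where $F_0$ is the point mass at the prior. Call $h:\Delta(X)\to(0,\infty)$ a \emph{loss} if $h(\mu)=\min_j\mu(f_j)$ for finitely many continuous bets $f_j$. This is the minimal expected loss in a decision problem with finitely many actions. Define
\[
d(F,G)=\sup_h\Big\{\int\log h\,dG-\int\log h\,dF\Big\},
\]
where $h$ ranges over losses. The function $d$ is nonnegative and obeys the triangle inequality, but it is not symmetric. By Jensen's inequality, it vanishes when $G$ is a mean-preserving spread of $F$. A \emph{grid} is a finite set $J=\{0=t_0<\dots<t_n\}\subseteq\TT$. The \emph{length} of the family $(F_t)$ is
\[
L=\sup_J\sum_{k=1}^nd(F_{t_{k-1}},F_{t_k}).
\]
When the dates are consecutive integers, $L=\sum_td(F_t,F_{t+1})$.

\begin{theorem}\label{thm:cross}
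Let $\Pi$ be the set of laws on $\Omega$ with marginals $(F_t)_{t\in\TT}$.
\begin{itemize}
\item[(a)] The least misspecification that explains the data is their length:
\[
\min_{P\in\Pi,\ Q\in\cQ}\KL(P\|Q_\Omega)=L\in[0,\infty].
\]
\item[(b)] Some $P\in\Pi$ is consistent if and only if $F_t=\sum_i\alpha_iF^i_t$ for all $t$, where the $\alpha_i$ are countably many positive weights summing to one and each $(F^i_t)_{t\in\TT}$ is a family of distributions of finite length.
\end{itemize}
\end{theorem}

\begin{proof}
Take $P\in\Pi$, $Q\in\cQ$, a grid, and losses $h_1,\dots,h_n$. Let
\[
N=\prod_{k=1}^n\frac{h_k(\mu_{t_k})}{h_k(\mu_{t_{k-1}})}.
\]
Under $Q$ beliefs form a martingale, and each $h_k$ is a minimum of linear functions. So each factor has conditional mean at most one, and $\int N\,dQ_\Omega\le1$. Since $\log N$ is bounded, inequality \eqref{eq:DV} of the appendix gives
\[
\KL(P\|Q_\Omega)\ge\int\log N\,dP=\sum_{k=1}^n\Big(\int\log h_k\,dF_{t_k}-\int\log h_k\,dF_{t_{k-1}}\Big).
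\]
Taking suprema yields $\KL(P\|Q_\Omega)\ge L$. Both $\Pi$ and $\cQ$ are nonempty, so this settles (a) when $L=\infty$.

Let $L<\infty$ and fix a grid $J$. Lemma~\ref{lem:transport} of the appendix gives kernels $p^k$ and $q^k$ on $\Delta(X)$ with three properties: $p^k$ carries $F_{t_{k-1}}$ to $F_{t_k}$, each $q^k_\mu$ has mean $\mu$, and
\[
\int\KL(p^k_\mu\|q^k_\mu)\,F_{t_{k-1}}(d\mu)\le d(F_{t_{k-1}},F_{t_k}).
\]
Let $P^J$ be the Markov chain that starts at the prior and has kernels $p^k$. Let $Q^J$ be obtained by running the chain with kernels $q^k$ and then drawing $x$ from the last belief. Then $Q^J$ belongs to $\cQ_J$, the analogue of $\cQ$ for the dates in $J$. The chain rule gives $\KL(P^J\|Q^J_\Omega)\le L$.

Lemma~\ref{lem:compact} of the appendix provides limits $P\in\Pi$ and $Q\in\cQ$ of these laws. Relative entropy is lower semicontinuous and does not increase under projection. Hence the relative entropy of $P$ with respect to $Q_\Omega$ is at most $L$ on every grid. Cylinder sets form an algebra that generates the product sigma-algebra, so $\KL(P\|Q_\Omega)\le L$. This proves (a).

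For (b), suppose $P\in\Pi$ and $P\ll Q_\Omega$. Partition $\Omega$ into the events $A_i=\{i-1\le dP/dQ_\Omega<i\}$, and keep those with $\alpha_i=P(A_i)>0$. Each $P(\cdot\mid A_i)$ has a bounded density with respect to $Q_\Omega$. By (a), its marginals form a family of finite length. Conversely, given a decomposition, each $F^i_0$ must be the point mass at the prior. Part (a) supplies $Q^i\in\cQ$ and $P^i\ll Q^i_\Omega$ with marginals $(F^i_t)$. Then $P=\sum_i\alpha_iP^i$ lies in $\Pi$, $Q=\sum_i\alpha_iQ^i$ lies in $\cQ$, and $P\ll Q_\Omega$.
\end{proof}

If some $P\in\Pi$ is $c$-consistent, the theorem implies $c\ge e^L$. I do not obtain an equally explicit formula for the least such $c$.

With two states, the length can be bounded using a one-parameter family of tests. Identify a belief with a number $m\in[0,1]$, and let $L'$ be defined like $L$, with $d$ replaced by
\[
d'(F,G)=\max_{a\in[0,1]}\Big\{\int|m-a|\,F(dm)-\int|m-a|\,G(dm)\Big\}.
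\]

\begin{corollary}
With two states, $L'\le\frac92L+1$. If every $F_t$ is supported on $[\eta,1-\eta]$ for some $\eta>0$, then also $L\le L'/\eta$. In that case the cross sections can be rationalized with finite relative entropy if and only if $L'<\infty$.
\end{corollary}

\begin{proof}
The function $\psi(m)=-\frac29(|m-a|+m^2)$ satisfies $\psi''+(\psi')^2\le0$ on $[0,1]$ away from $a$, and its derivative jumps down at $a$. So $e^\psi$ is concave. By Lemma~\ref{lem:transport}(i),
\[
d'(F,G)\le\tfrac92\,d(F,G)+\int m^2\,dG-\int m^2\,dF.
\]
The last two terms telescope along a grid, which gives the first bound. If $h$ is positive and concave on $[0,1]$, then $\log h$ is concave with slopes in $[-1/\eta,1/\eta]$ on $[\eta,1-\eta]$. On that interval it therefore equals a constant minus $\eta^{-1}\int|m-a|\,\lambda(da)$ for some probability measure $\lambda$. Hence $d\le d'/\eta$ for distributions supported there.
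\end{proof}

The last result returns to an analyst who follows individuals, now over the arbitrary set of dates $\TT$. Let $P$ be a law on $\Omega$ under which beliefs start at the prior. For each grid $J$, apply Section~\ref{sec:result} to the marginal of $P$ on $J$, with beliefs as signals. Write $C^J$ for the resulting constant $C$, and $V^J$ for the terminal value of the wealth process in \eqref{eq:VB}.

\begin{theorem}\label{thm:cont}
The law $P$ is $c$-consistent if and only if $\sup_JC^J\le c$. It is consistent if and only if $\varepsilon_k=\sup_JP(V^J>k)$ tends to zero as $k\to\infty$.
\end{theorem}

\begin{proof}
Let $Q\in\cQ$ rationalize $P$. Its projection on a grid $J$ generates the beliefs on that grid. If $P\le cQ_\Omega$, then Theorem~\ref{thm:main}(a) gives $C^J\le c$. Suppose only that $P\ll Q_\Omega$, and let $Z^J$ be the terminal density of the projection. By \eqref{eq:wealth}, $\int Z^JV^J\,dP\le1$, so for $\theta>0$,
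\[
P(V^J>k)\le P(Z^J\le\theta)+\frac1{k\theta}.
\]
After removal of a $P$-null set, the event $\{Z^J\le\theta\}$ has $Q_\Omega$-probability at most $\theta$. By absolute continuity, its $P$-probability tends to zero with $\theta$, uniformly in $J$. Hence $\varepsilon_k\to0$.

Conversely, suppose $\varepsilon_k\to0$. On the grid $J$, the model $\QQ^*$ of Theorem~\ref{thm:main} has terminal density $(V^J)^{-2}$. Let $Q^J\in\cQ_J$ be its image when signals are replaced by posteriors. For every measurable $g:\Delta(X)^J\to[0,1]$,
\[
\int g\,dP\le\varepsilon_k+k^2\int g\,dQ^J_\Omega.
\]
Apply Lemma~\ref{lem:compact}, with $P^J$ the marginal of $P$ on $J$. The limit $Q\in\cQ$ satisfies the same inequality for every $k$ and every continuous $g:\Omega\to[0,1]$ that depends on finitely many coordinates. Every indicator function is a limit of such functions in $L^1(P+Q_\Omega)$. Thus $P(A)\le\varepsilon_k+k^2Q_\Omega(A)$ for all events $A$ and all $k$, which gives $P\ll Q_\Omega$. If $\sup_JC^J\le c$, use the models of Theorem~\ref{thm:main}(a) instead, and pass to the limit in the same way in $\int g\,dP\le c\int g\,dQ^J_\Omega$.
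\end{proof}

\appendix
\section*{Technical Appendix}

Fix a countable algebra that generates the Borel sets of $X$. Let $\cA$ be the countable set of bets that are simple functions over this algebra and take rational values. For any finite measure $m$, a bet with values between two positive rationals is an $L^1(m)$ limit of members of $\cA$ with the same bounds.

Taking $m=\mu_t+\EE_t[\mu_{t+1}]$ shows that the infimum defining $\rho_t$ can be restricted to $\cA$. For a random variable $W\ge0$, taking $m=\mu_t+\EE_t[W\mu_{t+1}]$ does the same for $\sup_f\EE_t[WR_{t+1}(f)]$. (If $\EE_t[W]=\infty$, constant bets already make the supremum infinite.) So $\rho_t$ and $C^n_t$ are $\cF_t$-measurable. Measurability of $\tau_t$ follows from Lemma~\ref{lem:bet}(iv). The same approximation shows that an inequality between finite measures needs to be checked only on $\cA$.

\begin{proof}[Proof of Lemma~\ref{lem:deflator}]
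(i) Choose increasing $\PP$-null sets $N_t\in\cF_t$ such that $\QQ_S(A\setminus N_t)=\EE[\one_AZ_t]$ for all $A\in\cF_t$. For $A\in\cF_t$ and $f\in\cA$,
\[
\EE[\one_AZ_{t+1}\nu_{t+1}(f)]
=\int_{X\times(A\setminus N_{t+1})}f(x)\,d\QQ
\le\int_{X\times(A\setminus N_t)}f(x)\,d\QQ
=\EE[\one_AZ_t\nu_t(f)].
\]
Since $\cA$ is countable, the claim follows.

(ii) Each $s_t$ has at most countably many atoms, and $S$ is uncountable. So there is a signal $\ominus$ with $\PP(s_t=\ominus)=0$ for all $t$. Given a deflator $Z$, let
\[
\gamma_t=Z_t\mu_t-\EE_t[Z_{t+1}\mu_{t+1}].
\]
This is almost surely a nonnegative measure on $X$. Set it to zero on the exceptional set. Define a measure on $X\times S^n$ by
\[
\QQ_n(dx,ds^n)=\PP(ds^n)\,Z_n\,\mu_n(dx)
+\sum_{t<n}\PP(ds^t)\,\gamma_t(dx)\,\delta_{(\ominus,\dots,\ominus)}(ds_{t+1},\dots,ds_n).
\]
When $s_{n+1}$ is integrated out of $\QQ_{n+1}$, its first term and its term $t=n$ add up to $\PP(ds^n)Z_n\mu_n(dx)$. Thus $\QQ_{n+1}$ projects to $\QQ_n$. Since $\QQ_0=\mu_0$, all these measures are probabilities with $X$-marginal $\mu_0$. Let $\QQ=\QQ_T$ if $T$ is finite, and let $\QQ$ be their Kolmogorov extension otherwise.

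The histories $s^n$ that do not contain $\ominus$ have full $\PP$-measure, and on them $\QQ_n$ equals its first term. So the density process of $\QQ$ is $Z$. A conditional distribution of $x$ given $s^n$ is obtained by using $\mu_n$ on these histories and any version on the others.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bet}]
Fix a history, and write $\rho=\rho_t$. The set of returns contains the constant $1$. It is convex, as one sees by normalizing bets so that $\mu_t(f)=1$. Each return is bounded and bounded away from zero. For returns $R$ and $R'$, put $y=1/R$ and $z=1/R'$. Then
\[
\frac1R+\frac1{R'}-\frac4{R+R'}=\frac{(y-z)^2}{y+z}\ge(\sqrt y-\sqrt z)^2.
\]
Since $(R+R')/2$ is a return,
\begin{equation}\label{eq:cauchy}
\EE_t\big[(\sqrt y-\sqrt z)^2\big]\le\EE_t[y]+\EE_t[z]-2\rho.
\end{equation}

Enumerate $\cA$, and let $f_n$ be its first member whose return $R_n$ satisfies $\EE_t[1/R_n]<\rho+4^{-n}$. This choice is measurable in the history. By \eqref{eq:cauchy}, the $L^2(\PP_t)$ distances between successive terms of $R_n^{-1/2}$ are summable. So this sequence converges both $\PP_t$-almost surely and in $L^2(\PP_t)$. Let $Y=Y_{t+1}$ be the limit of $1/R_n$ where a finite limit exists, and zero elsewhere. Then $Y$ is $\cF_{t+1}$-measurable and (i) holds. Taking $R=R_n$ and $R'=1$ in \eqref{eq:cauchy}, and passing to the limit, gives (iii).

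For (ii), take a return $R$ and $\lambda\in(0,1)$, and put $H=1-\lambda+\lambda RY$. The variables $1/((1-\lambda)R_n+\lambda R)$ are uniformly bounded, have means at least $\rho$, and converge to $Y/H$. Therefore $\EE_t[Y/H]\ge\rho=\EE_t[Y]$. Since $Y/H-Y=\lambda(Y-RY^2)/H$,
\[
\EE_t[RY^2/H]\le\EE_t[Y/H]\le\frac{\rho}{1-\lambda}.
\]
Let $\lambda\downarrow0$ and apply Fatou's lemma.

For (iv), note that $R_n\to\infty$ almost surely on $\{Y=0\}$. Hence $\tau_t\ge\PP_t(Y=0)$. In the other direction, (ii) and Markov's inequality give
\[
\PP_t(R>k)\le\PP_t(Y\le\theta)+\frac1{k\theta^2}
\]
for every return $R$ and every $\theta>0$. Take the supremum over $R$, let $k\to\infty$, and then let $\theta\downarrow0$.
\end{proof}

The results of Section~\ref{sec:data} use the following standard facts.
\begin{enumerate}
\item Relative entropy is jointly convex, does not increase under measurable maps, and equals its supremum over finite partitions drawn from any generating algebra. On Polish spaces it is jointly weakly lower semicontinuous and obeys the chain rule. For bounded measurable $g$,
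\begin{equation}\label{eq:DV}
\int g\,dP\le\KL(P\|Q)+\log\int e^g\,dQ.
\end{equation}
See \citet{DE} and \citet{Gray}.
\item A proper, convex, lower semicontinuous function on a Hausdorff locally convex space is the supremum of its continuous affine minorants (the Fenchel--Moreau theorem). I apply this to the finite signed measures on a Polish space, with the topology induced by bounded continuous functions. The probability measures form a closed set there, and convex functions on them are extended by $+\infty$.
\item A Borel subset of a product of two Polish spaces, all of whose sections are nonempty, has a universally measurable selector \citep[Theorem 18.1]{Kechris}.
\item A family of distributions on $\Delta(X)$ is tight if their means form a tight family. To see this, choose compact sets $K_n\subseteq X$ whose complements have measure at most $\theta4^{-n}$ under every mean. The set of $\mu$ with $\mu(X\setminus K_n)\le2^{-n}$ for all $n\ge1$ is compact by Prokhorov's theorem. By Markov's inequality, it has probability at least $1-\theta$ under each distribution.
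\end{enumerate}

\begin{lemma}\label{lem:transport}
Let $F,G\in\Delta(\Delta(X))$.

\emph{(i)} If $h:\Delta(X)\to(0,\infty)$ is concave, upper semicontinuous, bounded, and bounded away from zero, then $\int\log h\,dG-\int\log h\,dF\le d(F,G)$.

\emph{(ii)} There are Borel kernels $p$ and $q$ on $\Delta(X)$ such that $\int p_\mu\,F(d\mu)=G$, each $q_\mu$ has mean $\mu$, and $\int\KL(p_\mu\|q_\mu)\,F(d\mu)\le d(F,G)$.
\end{lemma}

\begin{proof}
(i) By Fact 2 applied to $-h$, the function $h$ is an infimum of functions $\mu\mapsto\mu(f)$ with $f$ bounded and continuous. Each such $f$ is a bet, because $f(x)\ge h(\delta_x)$. For each rational $r$, the open sets $\{\mu:\mu(f)<r\}$ cover $\{h<r\}$, and countably many of them suffice since $\Delta(X)$ is second countable. So $h$ is the infimum of countably many of these functions, and hence a decreasing limit of losses. Bounded convergence gives the claim.

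(ii) Let $\mathcal K$ be the set of laws $\kappa$ of pairs $(\mu,\mu')$ such that $\mu$ has law $F$ and $\mu'$ has conditional mean $\mu$. The last requirement says that $\int g(\mu)(\mu'(f)-\mu(f))\,d\kappa=0$ for all bounded continuous $f$ and $g$. So $\mathcal K$ is convex and closed, and it is compact by Fact 4. For $G'\in\Delta(\Delta(X))$, define
\[
\Phi(G')=\min\{\KL(\pi\|\kappa):\ \pi\text{ has marginals }F\text{ and }G',\ \kappa\in\mathcal K\}.
\]
The minimum is attained by compactness and lower semicontinuity. The function $\Phi$ is convex and nonnegative, with $\Phi(F)=0$. It is also lower semicontinuous: if $G_n\to G'$, the corresponding minimizers are tight, and every limit point of them is feasible for $G'$. Fact 2 gives
\begin{equation}\label{eq:FM}
\Phi(G)=\sup_\psi\Big\{\int\psi\,dG-\Phi^*(\psi)\Big\},\qquad
\Phi^*(\psi)=\sup_{G'}\Big\{\int\psi\,dG'-\Phi(G')\Big\},
\end{equation}
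where $\psi$ ranges over bounded continuous functions on $\Delta(X)$.

Fix $\psi$, and let
\[
h(\mu)=\max\Big\{\int e^\psi\,dq:\ q\in\Delta(\Delta(X))\text{ has mean }\mu\Big\}.
\]
The mean of $q$ depends continuously on $q$. Together with Fact 4, this shows that the maximum is attained and that $h$ is upper semicontinuous. Mixing maximizers shows that $h$ is concave. Moreover, $e^\psi\le h\le\sup e^\psi$.

The set of pairs $(\mu,q)$ such that $q$ is a maximizer at $\mu$ is Borel. By Fact 3, there is a Borel kernel $\tilde q$ that is a maximizer for $F$-almost every $\mu$. Let $\tilde p_\mu$ be the probability measure proportional to $e^\psi\tilde q_\mu$. For $F$-almost every $\mu$,
\[
\int\psi\,d\tilde p_\mu-\KL(\tilde p_\mu\|\tilde q_\mu)=\log h(\mu).
\]
The pair $\pi=F\otimes\tilde p$, $\kappa=F\otimes\tilde q$ is feasible for $G'=\int\tilde p_\mu\,F(d\mu)$. By the chain rule, $\Phi^*(\psi)\ge\int\log h\,dF$. Since $\psi\le\log h$, part (i) gives
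\[
\int\psi\,dG-\Phi^*(\psi)\le\int\log h\,dG-\int\log h\,dF\le d(F,G).
\]
By \eqref{eq:FM}, $\Phi(G)\le d(F,G)$.

Finally, disintegrate a minimizing pair for $\Phi(G)$ as $F\otimes p$ and $F\otimes q$. Put $q_\mu=\delta_\mu$ on the $F$-null set where the mean of $q_\mu$ is not $\mu$. The chain rule completes the proof.
\end{proof}

\begin{lemma}\label{lem:compact}
For each grid $J$, let $P^J$ be a law on $\Delta(X)^J$ with marginals $(F_t)_{t\in J}$, and let $Q^J\in\cQ_J$. Order grids by inclusion. There are $P\in\Pi$, $Q\in\cQ$, and a subnet along which, for every grid $I$, the projections of $P^J$ on $\Delta(X)^I$ and of $Q^J$ on $X\times\Delta(X)^I$ converge weakly to those of $P$ and $Q$.
\end{lemma}

\begin{proof}
A law belongs to $\cQ_I$ exactly when its date-zero coordinate is the prior and
\begin{equation}\label{eq:posterior}
\int g\cdot\big(f(x)-\mu_t(f)\big)\,dQ=0
\end{equation}
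for all $t\in I$, all bounded continuous $f$, and all bounded continuous functions $g$ of the beliefs up to date $t$. These conditions are closed, and they are preserved by projection on smaller grids. Under any such law, $x$ is distributed according to the prior, and the mean of each $\mu_t$ is the prior. By Fact 4 and Prokhorov's theorem, $\cQ_I$ is compact. So is the set $\Pi_I$ of laws on $\Delta(X)^I$ with the given marginals.

Each $J$ defines a point of the compact space $\prod_I(\Pi_I\times\cQ_I)$: use the projections of $(P^J,Q^J)$ when $I\subseteq J$, and arbitrary elements otherwise. Take a convergent subnet. The limits are compatible across grids, since projections are continuous. Kolmogorov's theorem extends them to laws $P\in\Pi$ and $Q$. Identity \eqref{eq:posterior} holds for $Q$ whenever $g$ is a bounded continuous function of finitely many beliefs up to date $t$. The monotone class theorem then gives $Q\in\cQ$.
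\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Augenblick and Rabin(2021)]{AR} Augenblick, N. and M. Rabin (2021). Belief movement, uncertainty reduction, and rational updating. \emph{Quarterly Journal of Economics} 136.

\bibitem[Aumann and Maschler(1995)]{AM} Aumann, R. and M. Maschler (1995). \emph{Repeated Games with Incomplete Information}. MIT Press.

\bibitem[Blackwell and Dubins(1962)]{BD} Blackwell, D. and L. Dubins (1962). Merging of opinions with increasing information. \emph{Annals of Mathematical Statistics} 33.

\bibitem[Bohren and Hauser(2023)]{BH} Bohren, J. A. and D. Hauser (2023). Behavioral foundations of model misspecification. Working paper.

\bibitem[Dupuis and Ellis(1997)]{DE} Dupuis, P. and R. Ellis (1997). \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley.

\bibitem[F\"ollmer(1972)]{Follmer} F\"ollmer, H. (1972). The exit measure of a supermartingale. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 21.

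\bibitem[Frick, Iijima, and Ishii(2023)]{FII} Frick, M., R. Iijima, and Y. Ishii (2023). Belief convergence under misspecified learning: A martingale approach. \emph{Review of Economic Studies} 90.

\bibitem[Gozlan et al.(2017)]{GRST} Gozlan, N., C. Roberto, P.-M. Samson, and P. Tetali (2017). Kantorovich duality for general transport costs and applications. \emph{Journal of Functional Analysis} 273.

\bibitem[Gray(2011)]{Gray} Gray, R. (2011). \emph{Entropy and Information Theory}, second edition. Springer.

\bibitem[Grether(1980)]{Grether} Grether, D. (1980). Bayes rule as a descriptive model: The representativeness heuristic. \emph{Quarterly Journal of Economics} 95.

\bibitem[Imkeller and Perkowski(2015)]{IP} Imkeller, P. and N. Perkowski (2015). The existence of dominating local martingale measures. \emph{Finance and Stochastics} 19.

\bibitem[Kabanov, Liptser, and Shiryaev(1977)]{KLS} Kabanov, Yu., R. Liptser, and A. Shiryaev (1977). On the question of absolute continuity and singularity of probability measures. \emph{Mathematics of the USSR-Sbornik} 33.

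\bibitem[Kakutani(1948)]{Kakutani} Kakutani, S. (1948). On equivalence of infinite product measures. \emph{Annals of Mathematics} 49.

\bibitem[Kalai and Lehrer(1993)]{KL} Kalai, E. and E. Lehrer (1993). Rational learning leads to Nash equilibrium. \emph{Econometrica} 61.

\bibitem[Kamenica and Gentzkow(2011)]{KG} Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. \emph{American Economic Review} 101.

\bibitem[Karatzas and Kardaras(2007)]{KK} Karatzas, I. and C. Kardaras (2007). The num\'eraire portfolio in semimartingale financial models. \emph{Finance and Stochastics} 11.

\bibitem[Kechris(1995)]{Kechris} Kechris, A. (1995). \emph{Classical Descriptive Set Theory}. Springer.

\bibitem[Kellerer(1972)]{Kellerer} Kellerer, H. (1972). Markov-Komposition und eine Anwendung auf Martingale. \emph{Mathematische Annalen} 198.

\bibitem[Larsson, Ramdas, and Ruf(2025)]{LRR} Larsson, M., A. Ramdas, and J. Ruf (2025). The numeraire e-variable and reverse information projection. arXiv:2402.18810.

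\bibitem[Molavi(2021)]{Molavi21} Molavi, P. (2021). The empirical content of Bayesianism. arXiv preprint, first circulated as ``Tests of Bayesian rationality.''

\bibitem[Molavi(2025)]{Molavi25} Molavi, P. (2025). Misspecified Bayesianism. Working paper, Northwestern University.

\bibitem[Nikishin(1970)]{Nikishin} Nikishin, E. (1970). Resonance theorems and superlinear operators. \emph{Russian Mathematical Surveys} 25.

\bibitem[Pal and Wong(2016)]{PW} Pal, S. and T.-K. L. Wong (2016). The geometry of relative arbitrage. \emph{Mathematics and Financial Economics} 10.

\bibitem[Rokhlin(2010)]{Rokhlin} Rokhlin, D. (2010). On the existence of an equivalent supermartingale density for a fork-convex family of stochastic processes. \emph{Mathematical Notes} 87.

\bibitem[Shmaya and Yariv(2016)]{SY} Shmaya, E. and L. Yariv (2016). Experiments on decisions under uncertainty: A theoretical framework. \emph{American Economic Review} 106.

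\bibitem[Strassen(1965)]{Strassen} Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36.

\end{thebibliography}

\end{document}
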